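# Lower bounds for the effect of recategorizing a potential confounder

Claude

*Autonomous unpublished manuscript*

**Summary.** Geng, Guo and Fung showed that some pooling of the levels of a covariate changes the standardized risk exactly when the covariate is associated with exposure and, among the unexposed, with disease. We determine the size of this change up to an absolute constant. For every covariate with finitely many levels, any of which may be pooled, the range of the standardized risk over all categorizations lies between $W/15$ and $W$. Here $W$ is the width of the Fréchet–Hoeffding interval for the covariance of the level-specific risk and relative exposure odds, so it depends only on the two associations taken separately. We also obtain a lower bound for dichotomies with the best possible constant, and the order of the largest change for every given number of classes. Two limits to further improvement are established. The bound in terms of $W$ fails if only adjacent levels may be pooled. Deciding whether some categorization reduces bias is NP-complete, even when the counterfactual probabilities are supplied as rational numbers in binary. No ignorability assumption is made.

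*Keywords*: Categorization; Confounding; Cornfield inequality; Fréchet–Hoeffding bounds; Occasional confounder; Standardization

## 1. Introduction

Miettinen and Cook (1981) required a confounder to predict disease among the unexposed and to be distributed differently in the two exposure groups. A covariate may meet both requirements and yet leave the estimate unchanged on adjustment, because the contributions of its levels cancel. Geng *et al.* (2002) observed that pooling levels can undo this cancellation. They called a covariate *uniformly irrelevant* if no pooling changes the standardized risk, and an *occasional confounder* if some pooling reduces bias. Their theorem 1 says that a covariate is uniformly irrelevant exactly when one of the two requirements fails. Later work compared definitions of a confounder (VanderWeele and Shpitser, 2013) and characterized covariate sets with the same effect on adjustment (Pearl and Paz, 2014).

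These results are qualitative. They leave open whether a covariate with many levels can have two strong associations, arranged so that they almost cancel under every categorization.

Quantitative work on confounding mostly gives upper bounds. The inequalities of Cornfield *et al.* (1959) and Ding and VanderWeele (2014, 2016) limit the bias in terms of the strengths of the two associations. Such a bound is called sharp if *some* distribution attains it, which gives no lower bound for the distribution at hand. Cochran (1968), Ogburn and VanderWeele (2013) and Liu (2026) studied the bias left by a given coarsening. Openshaw and Taylor (1979) showed experimentally how widely a correlation can vary when geographical units are regrouped.

The closest mathematical work is in economics and optimal transport. Rayo and Segal (2010) maximized the expected product of two conditional means over randomized poolings, and Kramkov and Xu (2019) characterized the optimum by duality. These results describe one extreme in terms of the full joint distribution. We know of no earlier lower bound for the distance between the two extremes in terms of the marginal distributions alone.

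In this paper we show that near-cancellation under all categorizations is impossible. A classical worst case bound, computed from the two associations separately, is attained within a factor of 15 by *every* finite covariate, provided that arbitrary levels may be pooled. The factor does not depend on the number of levels, on their frequencies or on the overlap between the exposure groups. Theorem 1 of Geng *et al.* (2002) is the case in which the bound is 0.

Section 2 gives this result. Section 3 treats categorizations with a limited number of classes. Section 4 shows that the direction of the change cannot be controlled in the same way and that the freedom to pool arbitrary levels is needed. Section 5 contains some remarks, and the longer proofs are in the appendices.

## 2. Range of standardization and marginal width

We use the setting of Geng *et al.* (2002). The exposure $E$ takes the values $e$ and $\bar e$, and $D_{\bar e}$ is the binary response in the absence of exposure. The covariate $C$ takes values in $\Delta=\{1,\ldots,K\}$, and every combination of $E$ and $C$ has positive probability. Write $\mu=P(D_{\bar e}=1\mid E=\bar e)$ for the crude risk, and put

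$$
q_k=P(C=k\mid E=\bar e),\qquad f_k=P(D_{\bar e}=1\mid E=\bar e,C=k)-\mu,\qquad g_k=\frac{P(C=k\mid E=e)}{q_k}-1 .
$$

Thus $f_k$ is the excess risk at level $k$, and $1+g_k$ is the exposure odds at that level relative to the overall odds. We regard $f$ and $g$ as random variables under $q$; both have mean 0. The Miettinen–Cook criterion says that neither vanishes identically.

For $\omega\subseteq\Delta$, let

$$
Q(\omega)=\sum_{k\in\omega}q_k,\qquad F(\omega)=\sum_{k\in\omega}q_kf_k,\qquad G(\omega)=\sum_{k\in\omega}q_kg_k .
$$

A *categorization* is a partition $p$ of $\Delta$ into non-empty classes. We allow the partition with one class, which represents no adjustment. The standardized risk is

$$
P_p=\sum_{\omega\in p}P(D_{\bar e}=1\mid E=\bar e,C\in\omega)\,P(C\in\omega\mid E=e).
$$

The two factors in each term are $\mu+F(\omega)/Q(\omega)$ and $Q(\omega)+G(\omega)$. Hence the change from the crude risk is

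$$
\alpha_p=P_p-\mu=\sum_{\omega\in p}\frac{F(\omega)G(\omega)}{Q(\omega)}. \tag{1}
$$

We write $\alpha_\Delta$ for the change when no levels are pooled.

The crude bias is $B=P(D_{\bar e}=1\mid E=e)-\mu$, and the bias after standardization is $B-\alpha_p$. The covariate is uniformly irrelevant if $\alpha_p=0$ for all $p$. It is an occasional confounder if $|B-\alpha_p|<|B|$ for some $p$.

In examples we specify only $q$ and two vectors $f$ and $g$ with mean 0. After multiplication by a small positive constant, any such vectors arise from a valid distribution with $\mu=\frac12$. This scaling does not affect the ratios that we consider.

### 2.1. Definitions

**Definition 1.** The *range of standardization* of $C$ is

$$
R=\max_pP_p-\min_pP_p .
$$

Since the partition with one class has $\alpha_p=0$, we have $R/2\le\max_p|\alpha_p|\le R$.

Let $f^\uparrow$ be the quantile function of $f$ under $q$. Its interquantile range is

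$$
S_f(u)=f^\uparrow(1-u)-f^\uparrow(u),\qquad 0<u<\tfrac12 .
$$

Define $g^\uparrow$ and $S_g$ in the same way.

**Definition 2.** The *marginal width* of $C$ is

$$
W=\int_0^{1/2}S_f(u)\,S_g(u)\,du .
$$

The marginal width is computed by sorting the risks and the exposure odds separately. It does not use the information on which risk goes with which odds. Expanding the product gives

$$
W=\int_0^1f^\uparrow(u)g^\uparrow(u)\,du-\int_0^1f^\uparrow(u)g^\uparrow(1-u)\,du . \tag{2}
$$

The two integrals are the largest and the smallest covariance of two random variables distributed as $f$ and $g$ (Hoeffding, 1940; Fréchet, 1951).

### 2.2. Criterion

**Theorem 1.** For every covariate with finitely many levels,

$$
\frac{W}{6(1+\sqrt2)}\le R\le W .
$$

If all $q_k$ are equal, then $R\ge W/\{2(1+\sqrt2)\}$.

*Proof.* See Appendix A.

The upper bound follows quickly from the Fréchet–Hoeffding bounds. The new statement is the lower bound, whose two denominators are approximately 14.49 and 4.83.

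We have $W=0$ exactly when $f$ or $g$ vanishes identically, so theorem 1 contains the characterization of uniform irrelevance by Geng *et al.* (2002). It also shows that two covariates with the same distribution of $f$ and the same distribution of $g$ have ranges within a factor of 15 of each other. This remains true if full adjustment has the largest possible effect for one covariate and no effect for the other.

**Corollary 1.** Fix the observed distribution, and suppose that $W>0$.

(a) No categorization changes the absolute bias by more than $W$.

(b) Whatever the value of $B$, some categorization (possibly that with one class) leaves an absolute bias of at least $W/29$.

(c) There is a counterfactual distribution, compatible with the observed distribution, under which $|B|\ge W/29$ and some categorization removes the bias entirely.

*Proof.* Part (a) follows from $|\alpha_p|\le W$. Part (b) follows from $\max_p|B-\alpha_p|\ge R/2$ and $12(1+\sqrt2)<29$. For part (c), choose $p$ to maximize $|\alpha_p|$, and set the unobserved risks $P(D_{\bar e}=1\mid E=e,C=k)$ equal to $P_p$ for all $k$. Then $B=\alpha_p$. $\square$

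### 2.3. Examples

The age groups in Table 1 of Geng *et al.* (2002) have $\mu=0.58$ and

$$
q=(\tfrac16,\tfrac16,\tfrac13,\tfrac13),\qquad f=(-0.42,-0.06,0.30,-0.06),\qquad g=(0,1,0,-0.5).
$$

Here $\alpha_\Delta=0$, whereas $W=(0.72\times1.5+0.36\times0.5)/6=0.21$. The standardized risk runs from 0.52, for $\{\{1,2\},\{3,4\}\}$, to 0.64, for $\{\{1,4\},\{2,3\}\}$. Thus $R=0.12$.

For a binary covariate with $q=(\varepsilon,1-\varepsilon)$ and $\varepsilon\le\frac12$, direct calculation gives $R=(1-\varepsilon)W$. The constant 1 in the upper bound is therefore best possible.

The binary case might suggest that $R\ge W/2$ always holds. To see that it does not, take four equally frequent levels and, for $0<\rho<1$, let

$$
f=(1,\rho,-1,-\rho),\qquad g=(-\rho,1,\rho,-1). \tag{3}
$$

Then $W=1+\rho^2$, and Table 1 lists all 15 categorizations. For $\rho=\sqrt2-1$ we obtain $R=\rho=W/(2\sqrt2)$. Neither denominator in theorem 1 can therefore be reduced below $2\sqrt2\approx2.83$.

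**Table 1.** Changes in the standardized risk for example (3)

| Categorization | Number | $\alpha_p$ |
|---|---|---|
| One class, or four classes | 2 | $0$ |
| One level against the other three | 4 | $\pm\rho/3$ |
| $\{\{1,2\},\{3,4\}\}$ or $\{\{1,4\},\{2,3\}\}$ | 2 | $\pm(1-\rho^2)/4$ |
| $\{\{1,3\},\{2,4\}\}$ | 1 | $0$ |
| Three classes, pooling $\{1,3\}$ or $\{2,4\}$ | 2 | $\pm\rho/2$ |
| Three classes, pooling any other pair | 4 | $\pm(1-\rho^2)/8$ |

## 3. Categorizations with a limited number of classes

The categorizations behind theorem 1 may have many classes. For $r\ge2$, let $M_r$ be the maximum of $|\alpha_p|$ over partitions with at most $r$ classes.

### 3.1. Dichotomies

Suppose that $0<\mu<1$. Let $\delta_E$ be the total variation distance between the distributions of $C$ in the exposed and in the unexposed. Let $\delta_D$ be the corresponding distance between the diseased and the non-diseased members of the unexposed population. With $\|f\|_1=\sum_kq_k|f_k|$, Bayes's theorem gives

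$$
\delta_E=\frac{\|g\|_1}{2},\qquad \delta_D=\frac{\|f\|_1}{2\mu(1-\mu)} .
$$

**Theorem 2.** For every covariate with finitely many levels,

$$
M_2\ \ge\ \frac{\sqrt{13}-3}{2}\,\|f\|_1\|g\|_1\ =\ 2(\sqrt{13}-3)\,\mu(1-\mu)\,\delta_D\,\delta_E .
$$

The constant is best possible, and it is attained by a covariate with four levels.

*Proof.* See Appendix B.

This inequality runs in the opposite direction to those of Cornfield type. Given the two distances, some binary recoding of $C$ must move the standardized risk by at least $1.21\,\mu(1-\mu)\delta_D\delta_E$.

### 3.2. Any given number of classes

Let $f^*$ be the non-increasing function on $(0,1]$ that has the same distribution as $|f|$, and let $\Phi_f(u)=\int_0^uf^*$. Define $g^*$ and $\Phi_g$ similarly.

**Definition 3.** The *marginal bound for $r$ classes* is

$$
V_r=\sup\sum_{l=1}^n\frac{\{\Phi_f(u_l)-\Phi_f(u_{l-1})\}\{\Phi_g(u_l)-\Phi_g(u_{l-1})\}}{u_l-u_{l-1}},
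$$

where the supremum is over $n\le r$ and $0=u_0<u_1<\cdots<u_n=1$.

This is the best value that sum (1) could take if $|f|$ and $|g|$ were arranged in the same order along a continuum, which was then cut into at most $r$ intervals. Like $W$, it depends only on the separate distributions of $f$ and $g$.

**Theorem 3.** There is an absolute constant $c>0$ such that, for every covariate with finitely many levels and every $r\ge2$,

$$
cV_r\le M_r\le V_r .
$$

*Proof.* See Appendix C, which gives $c=5\times10^{-5}$.

The constant is too small for numerical use. The point of theorem 3 is that, for any number of classes, the way in which risks are paired with exposure odds affects the largest change by at most a bounded factor.

## 4. Limits to further improvement

### 4.1. Direction of the change

The lower bounds do not specify a direction, and they cannot: if $g=-f$, then $\alpha_p\le0$ for every $p$. The direction matters for occasional confounding. Corollary 1 of Geng *et al.* (2002) gives a necessary condition for an occasional confounder, and one may ask for a necessary and sufficient condition. Such a condition must involve the unobserved bias $B$. The next result shows that a second obstacle remains when $B$ is known.

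**Theorem 4.** Given the joint distribution of $(C,E,D_{\bar e})$, with rational probabilities written in binary, it is NP-complete to decide whether $C$ is an occasional confounder. This remains so when all $q_k$ are equal, $\mu=\frac12$ and $B=\frac14$. It is also NP-complete to decide whether $\max_p\alpha_p>0$.

*Proof.* See Appendix D.

Thus sorting approximates $\max_p\alpha_p-\min_p\alpha_p$ within a factor of 15. In contrast, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates $\max_p\alpha_p$ alone within any factor.

### 4.2. Restricted pooling

One may wish to pool only adjacent levels of an ordered covariate, or to categorize the components of a composite covariate separately. No bound of the form in theorem 1 survives either restriction.

**Proposition 1.**

(a) For an ordered covariate with five levels, the maximum of $|\alpha_p|/W$ over partitions into intervals can be arbitrarily small.

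(b) For a pair of binary covariates, every product partition can have $\alpha_p=0$ although $W>0$.

*Proof.* For part (a), let $0<\varepsilon<\frac14$ and take

$$
q=(\varepsilon,\varepsilon,1-4\varepsilon,\varepsilon,\varepsilon),\qquad f=(1,-1,0,0,0),\qquad g=(0,0,0,1,-1).
$$

Then $W=4\varepsilon$. The only interval with $F(\omega)G(\omega)\ne0$ is $\{2,3,4\}$, so $|\alpha_p|\le\varepsilon^2/(1-2\varepsilon)$.

For part (b), let $C_1$ and $C_2$ be independent and uniform on $\{-1,1\}$ under $q$, and take $f=C_1$ and $g=C_2$. Then $W=2$. Under a product partition the class means of $f$ and $g$ are independent with mean 0, so $\alpha_p=0$. $\square$

## 5. Concluding remarks

When arbitrary levels may be pooled, the two requirements of Miettinen and Cook determine more than whether adjustment can change the estimate. Their strengths determine, within an absolute factor, how far it can be changed. The results apply conditionally on other covariates if all quantities are computed within a stratum.

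Our statements concern population distributions. The categorizations that attain the lower bounds depend on both the risks and the exposure odds. The bounds therefore describe the freedom available to an analyst who chooses categories with knowledge of both, and not the behaviour of a typical prespecified choice.

We have not found the best constants in the lower bounds of theorems 1 and 3. For theorem 1, the best denominator lies between 2.82 and 14.49 in general, and between 2.82 and 4.83 for equally frequent levels.

## Appendix A: Proof of theorem 1

Put $d_{ij}=(f_i-f_j)(g_i-g_j)$. Let $w(\emptyset)=0$ and, for non-empty $\omega$, let

$$
w(\omega)=\sum_{k\in\omega}q_kf_kg_k-\frac{F(\omega)G(\omega)}{Q(\omega)}=\frac1{Q(\omega)}\sum_{i,j\in\omega,\ i<j}q_iq_jd_{ij}. \tag{4}
$$

For a pair of levels this is the pooling formula of Rayo and Segal (2010). The second expression shows that $w$ is unchanged when constants are added to $f$ and $g$. By equation (1),

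$$
\alpha_p=\alpha_\Delta-\sum_{\omega\in p}w(\omega).
$$

For $\Omega\subseteq\Delta$, let $\Gamma^\pm(\Omega)$ be the maximum of $\pm\sum_\omega w(\omega)$ over partitions of $\Omega$. Then

$$
R=\Gamma^+(\Delta)+\Gamma^-(\Delta). \tag{5}
$$

A single level has $w=0$, and any family of disjoint classes can be completed to a partition by single levels. Hence $\Gamma^\pm(\Omega)\ge\max\{0,\pm w(\omega)\}$ for $\omega\subseteq\Omega$. For the same reason, disjoint sets $\Omega_1,\ldots,\Omega_n$ satisfy

$$
\sum_l\Gamma^\pm(\Omega_l)\le\Gamma^\pm(\Delta). \tag{6}
$$

We compare both $W$ and $R$ with two linear programs. Let $\nu^\pm$ be the maximum of $\pm\sum_{i<j}z_{ij}d_{ij}$ subject to

$$
z_{ij}=z_{ji}\ge0,\qquad \sum_{j\ne i}z_{ij}\le q_i\quad\text{for all } i .
$$

These programs pair off fractions of levels. Lemma 1 shows that their values cannot both be small. Lemmas 2 and 3 convert fractional pairings into poolings of whole levels. Rounding a fractional solution along a forest is a standard device; see Lenstra *et al.* (1990).

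**Lemma 1.** $W\le(1+\sqrt2)(\nu^++\nu^-)$.

*Proof.* By linear programming duality, there are numbers $\theta_k^\pm\ge0$ such that

$$
\theta_i^\pm+\theta_j^\pm\ge\pm d_{ij},\qquad \sum_kq_k\theta_k^\pm=\nu^\pm .
$$

The inequalities also hold for $i=j$, because $d_{ii}=0$. Put $\theta_k=\theta_k^++\theta_k^-$, so that $|d_{ij}|\le\theta_i+\theta_j$.

Take any levels $i,i',j,j'$, not necessarily distinct, and write

$$
a=f_i-f_{i'},\qquad t=g_i-g_{i'},\qquad s=f_j-f_{j'},\qquad b=g_j-g_{j'},
$$

$$
H=\theta_i+\theta_{i'}+\theta_j+\theta_{j'} .
$$

Expanding the products gives

$$
ab+st=d_{ij'}+d_{i'j}-d_{ij}-d_{i'j'}\le H,
$$

where we use $\theta^+$ for the first two terms and $\theta^-$ for the last two. Also $at=d_{ii'}$ and $sb=d_{jj'}$, so

$$
|at|\,|sb|\le(\theta_i+\theta_{i'})(\theta_j+\theta_{j'})\le H^2/4 .
$$

It follows that

$$
(ab)^2=ab(ab+st)-(at)(sb)\le abH+H^2/4
$$

whenever $ab\ge0$. Solving this quadratic inequality gives

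$$
ab\le\tfrac12(1+\sqrt2)H. \tag{7}
$$

Now arrange the levels along $(0,1)$ as intervals of lengths $q_k$, in non-decreasing order of $f$. Let $\xi(u)$ be the level at position $u$. Define $\eta(u)$ in the same way from $g$. For $0<u<\frac12$, apply inequality (7) with

$$
i=\xi(1-u),\qquad i'=\xi(u),\qquad j=\eta(1-u),\qquad j'=\eta(u).
$$

Except at finitely many $u$, we have $ab=S_f(u)S_g(u)$. The integral of $H$ over $(0,\frac12)$ is $2\sum_kq_k\theta_k=2(\nu^++\nu^-)$. Integrating (7) proves the lemma. $\square$

**Lemma 2.** The program for $\nu^+$ has an optimal solution whose support, the graph with edges $\{i,j\}$ for which $z_{ij}>0$, is a forest.

*Proof.* Choose an optimal solution with the fewest edges. Every edge has $d_{ij}>0$, since otherwise it could be deleted. Thus one end of each edge lies *below* the other, in the sense that both $f$ and $g$ are strictly smaller there.

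Suppose that $j$ has a neighbour $i$ below it and a neighbour $k$ above it. Then

$$
d_{ik}-d_{ij}-d_{jk}=(f_j-f_i)(g_k-g_j)+(f_k-f_j)(g_j-g_i)>0 .
$$

Subtracting a small $\varepsilon$ from $z_{ij}$ and $z_{jk}$ and adding it to $z_{ik}$ preserves feasibility and increases the objective. This contradicts optimality. Each non-isolated level therefore lies below all its neighbours or above all of them, and the graph is bipartite.

Any cycle must then have even length. Adding and subtracting $\varepsilon$ alternately around it leaves every sum $\sum_jz_{ij}$ unchanged. Both signs of a small $\varepsilon$ are feasible, so by optimality the objective is unchanged too. Increasing $\varepsilon$ until an edge disappears contradicts the choice of $z$. $\square$

**Lemma 3.** Let $v$ be a level and $N$ a set of other levels, and put $\Omega=N\cup\{v\}$. If $0\le z_i\le q_i$ for $i\in N$ and $\sum_{i\in N}z_i\le q_v$, then

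$$
\sum_{i\in N}z_id_{iv}\le2\Gamma^+(\Omega)+\Gamma^-(\Omega).
$$

*Proof.* Let $A\subseteq N$. Subtract $f_v$ from $f$ and $g_v$ from $g$ in the first expression of equation (4). The sum of products is then $\sum_{i\in A}q_id_{iv}$ for both $A$ and $A\cup\{v\}$, and the numerator of the subtracted term is also the same for both. Eliminating that numerator gives

$$
q_v\sum_{i\in A}q_id_{iv}=\{q_v+Q(A)\}\,w(A\cup\{v\})-Q(A)\,w(A).
$$

Hence

$$
\sum_{i\in A}q_id_{iv}\le\Gamma^+(\Omega)+\frac{Q(A)}{q_v}\{\Gamma^+(\Omega)+\Gamma^-(\Omega)\}.
$$

Choose $A$ at random, including each $i\in N$ with probability $z_i/q_i$. The left-hand side has expectation $\sum_iz_id_{iv}$, and $Q(A)$ has expectation $\sum_iz_i\le q_v$. $\square$

### A.1. Proof of theorem 1

For the upper bound, fix $p$. Draw a class $\omega$ with probability $Q(\omega)$, and then draw levels $I$ and $J$ independently from $q$ conditioned on $\omega$. Both $I$ and $J$ have distribution $q$, and $\operatorname{cov}(f_I,g_J)=\alpha_p$ by equation (1). Thus every $\alpha_p$ lies between the two integrals in equation (2), and $R\le W$.

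For the lower bound, take the solution in lemma 2 and choose a root in each tree. Call a level together with its children a *star*. Each edge belongs to exactly one star. The stars centred at even depth are pairwise disjoint, and so are those centred at odd depth. Applying lemma 3 to each star, and inequality (6) to each of the two families, we obtain

$$
\nu^+\le4\Gamma^+(\Delta)+2\Gamma^-(\Delta).
$$

Replacing $g$ by $-g$ interchanges the signs, so

$$
\nu^-\le4\Gamma^-(\Delta)+2\Gamma^+(\Delta).
$$

By equation (5), $\nu^++\nu^-\le6R$. Lemma 1 now gives $W\le6(1+\sqrt2)R$.

Finally, suppose that $q_k=1/K$ for all $k$. The weights $Kz_{ij}$ are non-negative and sum to at most 1 at each vertex of a bipartite graph. Any such weighting is a convex combination of matchings (Schrijver (2003), chapter 18). Some matching therefore has $\sum d_{ij}\ge K\nu^+$. Since $w(\{i,j\})=d_{ij}/(2K)$, pooling its pairs gives $\Gamma^+(\Delta)\ge\nu^+/2$. Similarly $\Gamma^-(\Delta)\ge\nu^-/2$, and lemma 1 gives $W\le2(1+\sqrt2)R$. $\square$

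## Appendix B: Proof of theorem 2

Since $F(\Delta)=G(\Delta)=0$, the dichotomy into $\omega$ and its complement has

$$
\alpha_{\{\omega,\Delta\setminus\omega\}}=\frac{F(\omega)G(\omega)}{Q(\omega)\{1-Q(\omega)\}}. \tag{8}
$$

Consequently, for every $\omega\subseteq\Delta$, including $\emptyset$ and $\Delta$,

$$
|F(\omega)G(\omega)|\le M_2\,Q(\omega)\{1-Q(\omega)\}. \tag{9}
$$

Let $A=\{k:f_k>0\}$ and $A'=\{k:g_k>0\}$, and put

$$
a=F(A)=\|f\|_1/2,\qquad b=G(A')=\|g\|_1/2,\qquad t=G(A),\qquad s=F(A').
$$

By inequality (9), $|at|\le M_2/4$ and $|sb|\le M_2/4$.

Let subscripts 1, 2, 3 and 4 refer to the sets $A\cap A'$, $A\setminus A'$, $A'\setminus A$ and $\Delta\setminus(A\cup A')$. Using $F_4=-(F_1+F_2+F_3)$ and the same relation for $G$, we have

$$
\begin{aligned}
ab+st&=(F_1+F_2)(G_1+G_3)+(F_1+F_3)(G_1+G_2)\\
&=F_1G_1-F_2G_2-F_3G_3+F_4G_4\\
&\le M_2\sum_{l=1}^4Q_l(1-Q_l)\le\tfrac34M_2 .
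\end{aligned}
$$

Therefore

$$
(ab)^2=ab(ab+st)-(at)(sb)\le\tfrac34M_2\,ab+\tfrac1{16}M_2^2 .
$$

Solving for $4ab=\|f\|_1\|g\|_1$ gives $\|f\|_1\|g\|_1\le\frac12(3+\sqrt{13})M_2$, which is the required inequality.

For equality, take example (3) with $\rho=(\sqrt{13}-2)/3$. This value satisfies $\rho/3=(1-\rho^2)/4$, so Table 1 gives $M_2=(1-\rho^2)/4$. Since $\|f\|_1=\|g\|_1=(1+\rho)/2$,

$$
\frac{M_2}{\|f\|_1\|g\|_1}=\frac{1-\rho}{1+\rho}=\frac{\sqrt{13}-3}{2}. \qquad\square
$$

## Appendix C: Proof of theorem 3

For a partition $p$, let $f_p$ be the function equal to $F(\omega)/Q(\omega)$ on each class $\omega$, and define $g_p$ similarly. Filling the levels in decreasing order of $|f_k|$ shows that

$$
\Phi_f(u)=\max\Big\{\sum_kq_kh_kf_k:\ |h_k|\le1,\ \sum_kq_k|h_k|\le u\Big\}. \tag{10}
$$

Averaging $h$ within classes preserves these constraints, and $\sum q hf_p=\sum q h_pf$. Hence $\Phi_{f_p}\le\Phi_f$.

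For non-negative non-increasing functions on $(0,1]$, write $\varphi\prec\tilde\varphi$ if $\int_0^u\varphi\le\int_0^u\tilde\varphi$ for every $u$. We use two classical facts (Bennett and Sharpley (1988), chapter 2). The first is the Hardy–Littlewood inequality $\sum_kq_k|f_kg_k|\le\int_0^1f^*g^*$. The second is Hardy's lemma, applied twice:

$$
\varphi\prec\tilde\varphi\ \text{ and }\ \psi\prec\tilde\psi\quad\text{imply}\quad\int_0^1\varphi\psi\le\int_0^1\tilde\varphi\tilde\psi . \tag{11}
$$

We need three further lemmas.

**Lemma 4.** $\int_0^1f^*g^*\le2W$.

*Proof.* Let $\Psi(v)=\int_0^{\min(v,1/2)}S_f$, which is concave and non-decreasing. As $f$ has mean 0, we have $\int_0^vf^\uparrow\le0\le\int_v^1f^\uparrow$ for every $v$. For $v\le\frac12$ this gives $\int_{1-v}^1f^\uparrow\le\Psi(v)$. For $v>\frac12$ it gives

$$
\int_{1-v}^1f^\uparrow=-\int_0^{1-v}f^\uparrow\le\Psi(1-v)\le\Psi(v).
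$$

Thus $\sum qhf\le\Psi(\sum qh)$ whenever $0\le h\le1$. The same holds for $-f$, which has the same interquantile ranges almost everywhere.

Split $h$ in equation (10) into its positive and negative parts. Concavity of $\Psi$ gives

$$
\Phi_f(u)\le2\Psi(u/2)=\int_0^uS_f(t/2)\,dt .
$$

The same bound holds for $g$, and the lemma follows from (11). $\square$

**Lemma 5.** Let $0<v_1<\cdots<v_n=1$, with $v_{l+1}\ge4v_l$. There is a partition $p$ with at most $18n$ classes such that, for every $m\le n$,

$$
\Phi_{f_p}(v_m)\ge\tfrac23\Phi_f(v_m),\qquad \Phi_{g_p}(v_m)\ge\tfrac23\Phi_g(v_m).
$$

*Proof.* Put $v_0=0$ and $J_l=(v_{l-1},v_l]$. Arrange the levels along $(0,1]$ as consecutive left-open intervals $I_k$ of lengths $q_k$, in non-increasing order of $|f_k|$. Form intervals $I_k'$ in the same way from $|g_k|$.

Call a level *exceptional* if $I_k$ or $I_k'$ is not contained in a single $J_l$. There are at most $2n$ such levels, and each forms a class on its own. For every other level, define $\ell(k)$ and $\ell'(k)$ by $I_k\subseteq J_{\ell(k)}$ and $I_k'\subseteq J_{\ell'(k)}$. With the convention $\operatorname{sgn}0=1$, give the level two labels:

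(a) its $f$-label is $(\ell(k),\operatorname{sgn}f_k)$ if $\ell(k)\le\ell'(k)+1$, and is blank otherwise;

(b) its $g$-label is $(\ell'(k),\operatorname{sgn}g_k)$ if $\ell'(k)\le\ell(k)+1$, and is blank otherwise.

Pool the levels that have the same pair of labels. If neither label is blank then $|\ell-\ell'|\le1$, so there are at most $12n$ such pairs. There are at most $4n$ pairs with one blank label, and the two labels cannot both be blank. The partition therefore has at most $18n$ classes.

Fix $m$. Set $h_k=0$ if $k$ has a blank $f$-label. For all other levels, including the exceptional levels, set

$$
h_k=\operatorname{sgn}(f_k)\,\frac{|I_k\cap(0,v_m]|}{q_k}.
$$

This function is constant on classes and satisfies the constraints in (10) with $u=v_m$. Hence

$$
\Phi_{f_p}(v_m)\ge\sum_kq_kh_kf_k=\Phi_f(v_m)-\sum_{l\le m}\ \sum_{k\in Z_l}q_k|f_k|,
$$

where $Z_l$ is the set of levels with a blank $f$-label and $\ell(k)=l$.

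A level in $Z_l$ has $\ell'(k)\le l-2$. Thus $Z_l$ is empty for $l\le2$, and $Q(Z_l)\le v_{l-2}$ otherwise. On $Z_l$, the value $|f_k|$ is at most the average of $f^*$ over $J_{l-1}$, an interval of length at least $3v_{l-2}$. It follows that

$$
\sum_{k\in Z_l}q_k|f_k|\le\frac13\int_{J_{l-1}}f^* .
$$

The sum of these bounds over $3\le l\le m$ is at most $\Phi_f(v_m)/3$. The argument for $g$ is symmetric. $\square$

**Lemma 6.** $M_{18r}\le37M_r$ for $r\ge2$.

*Proof.* Divide the classes of a partition with at most $18r$ classes into groups of at most $r-1$ classes each. Since $18r\le36(r-1)$, at most 36 groups are needed.

Consider a group with union $\Omega\ne\Delta$. Let $p'$ consist of its classes together with $\Delta\setminus\Omega$. By equations (1) and (8), the contribution of the group to sum (1) is

$$
\alpha_{p'}-Q(\Omega)\,\alpha_{\{\Omega,\Delta\setminus\Omega\}} .
$$

Its absolute value is at most $\{1+Q(\Omega)\}M_r$, and this bound also holds if $\Omega=\Delta$. The values $Q(\Omega)$ sum to 1 over the groups, which proves the lemma. $\square$

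### C.1. Proof of theorem 3

For a set $U$ of knots $0=u_0<\cdots<u_n=1$, let $T_U\varphi$ be obtained by averaging $\varphi$ over each interval between consecutive knots. The primitive of $T_U\varphi$ interpolates that of $\varphi$ linearly between the knots. The sum in definition 3 equals $\int_0^1(T_Uf^*)(T_Ug^*)$.

For the upper bound, let $p$ have at most $r$ classes. Then $f_p^*$ is a step function with at most $r$ steps; let $U$ consist of their end points. Since $\Phi_{f_p}\le\Phi_f$, we have $T_Uf_p^*\prec T_Uf^*$, and likewise for $g$. The Hardy–Littlewood inequality and (11) give

$$
|\alpha_p|\le\int_0^1f_p^*g_p^*=\int_0^1(T_Uf_p^*)(T_Ug_p^*)\le\int_0^1(T_Uf^*)(T_Ug^*)\le V_r .
$$

For the lower bound, fix $U$ with at most $r$ intervals. To each positive knot $u$, assign the number $v\in\{1,4^{-1},4^{-2},\ldots\}$ with $v/2<u\le2v$. Apply lemma 5 to the distinct numbers obtained. This gives a partition $p$ with at most $18r$ classes.

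The functions $\Phi$ are concave and non-decreasing, and they vanish at 0. If $v\le u$, then

$$
\Phi_{f_p}(u)\ge\Phi_{f_p}(v)\ge\tfrac23\Phi_f(v)\ge\tfrac13\Phi_f(u).
$$

If $v>u$, then

$$
\Phi_{f_p}(u)\ge\tfrac12\Phi_{f_p}(v)\ge\tfrac13\Phi_f(v)\ge\tfrac13\Phi_f(u).
$$

Thus the concave function $3\Phi_{f_p}$ dominates $\Phi_f$ at every knot, and so dominates its linear interpolant. That is, $T_Uf^*\prec3f_p^*$. Similarly $T_Ug^*\prec3g_p^*$.

Regard the classes of $p$ as the levels of a new covariate, with marginal width $W'$ and range $R'$. Each of its categorizations is a categorization of $C$ with at most $18r$ classes, so $R'\le2M_{18r}$. By theorem 1, $W'\le29M_{18r}$. Combining (11), lemma 4 for the new covariate and lemma 6, we obtain

$$
\int_0^1(T_Uf^*)(T_Ug^*)\le9\int_0^1f_p^*g_p^*\le18W'\le522M_{18r}\le19314M_r .
$$

Taking the supremum over $U$ completes the proof. $\square$

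## Appendix D: Proof of theorem 4

Both problems belong to NP, because $\alpha_p$ can be computed exactly in polynomial time for a given $p$.

We reduce from the following NP-complete problem (Karp, 1972): given positive integers $n_1,\ldots,n_m$ in binary, with sum $2N$, decide whether some subset of them has sum $N$. Put $K=m+2$, $q_k=1/K$ and $\lambda=1/(8KN)$. Define

$$
a=(-N,-N,n_1,\ldots,n_m),\qquad b=(1,-1,0,\ldots,0),
$$

$$
f=\lambda(b+Ka),\qquad g=\lambda(b-Ka).
$$

Both $f$ and $g$ have mean 0, and their entries are less than $\frac12$ in absolute value. With $\mu=\frac12$ and $P(E=e)=\frac12$, they define a valid distribution. Set $P(D_{\bar e}=1\mid E=e,C=k)=\frac34$ for every $k$, so that $B=\frac14$.

Equation (1) gives $|\alpha_p|<\frac14$ for all $p$. Hence $|B-\alpha_p|<|B|$ exactly when $\alpha_p>0$, and the two decision problems coincide on these instances.

Write $a(\omega)$ and $b(\omega)$ for the sums of the entries over $\omega$, and $|\omega|$ for the number of levels in $\omega$. Then

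$$
\alpha_p=\frac{\lambda^2}{K}\sum_{\omega\in p}\frac{b(\omega)^2-K^2a(\omega)^2}{|\omega|}. \tag{12}
$$

Suppose that some subset has sum $N$. Pool it with level 1, and pool the remaining levels with level 2. Both classes have $a(\omega)=0$ and $b(\omega)^2=1$, so $\alpha_p>0$.

Suppose instead that no subset has sum $N$. If levels 1 and 2 share a class, then every $b(\omega)$ is 0 and $\alpha_p\le0$. If they do not, the class containing level 1 has a non-zero integer value of $a(\omega)$, and only two classes have $b(\omega)\neq0$. The sum in equation (12) is then at most $2-K<0$.

Thus some $\alpha_p$ is positive exactly when a subset with sum $N$ exists. $\square$
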